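# On the Instance-Dependent Lower Bound for Offline RLHF without a Dominant Hardest Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the simple regret $\exp(-\Theta(n/H))$ of Chen and Tan (2024) for offline reinforcement learning from human feedback (RLHF) can be improved. Their lower bound compares an instance with an alternative that is at most eight times as hard. It is proved only when one state–action pair is four times harder than all others. We remove this condition and find that the answer is governed by $q=S(A-1)-d$, the number of linear relations among the reward differences of $S$ states and $A$ actions in dimension $d$.

For every $q$, we construct instances on which a constrained likelihood algorithm, RL-CAP, improves the exponent by a factor $\Omega((q+1)^2)$. Conversely, on every instance the two-point exponent exceeds $1/H$ by a factor of at most $O((q+1)^2\log^6((q+2)A))$. For tabular rewards, where $q=0$, the worst-case factor is still unbounded, and we determine it up to an additive constant: it is $\frac18\log_2A+O(1)$. Finally, the number four in the original condition can be lowered to $3/2+\sqrt2$ and no further.

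## 1 Introduction

Learning rewards from human comparisons is a standard step in reinforcement learning (RL) and in the alignment of language models (Christiano et al. 2017; Ouyang et al. 2022). In the offline version of preference-based RL (PbRL), the learner receives $n$ comparisons and must choose an action for each state. Most guarantees for this problem are worst-case bounds of order $n^{-1/2}$.

Chen and Tan (2024) gave an instance-dependent analysis. Their algorithm RL-LOW has simple regret $\exp(-\Omega(n/H(v)))$ on an instance $v$ of hardness $H(v)$. They also exhibit an alternative $v'$ with $H(v)\le H(v')\le8H(v)$ such that every algorithm has regret $\exp(-O(n/H(v)))$ or more on $v$ or on $v'$. The requirement that $v'$ be comparably hard makes this a strong statement, because it then applies even to a learner who is told the order of $H(v)$.

However, their lower bound covers only a class $\mathcal Q$ of instances in which a single state–action pair dominates the hardness. Two equally difficult prompts at the top already put an instance outside $\mathcal Q$. In this work, we show that the restriction cannot simply be dropped, and we find the bound that holds in its place.

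### 1.1 Related Works

**Preference-Based RL:** Zhu, Jordan, and Jiao (2023) introduced the linear model used here. Worst-case offline bounds appear there, in Zhan et al. (2024), and in Kim et al. (2026). Kang (2026) obtains logarithmic accuracy complexity for a fixed model class, and Zhao and Jun (2026) give instance-dependent bounds for active queries. To our knowledge, Theorem 4.3 of Chen and Tan (2024) is the only lower bound for the offline model with an alternative of comparable hardness.

**Known Hardness:** In fixed-budget best arm identification, knowing the hardness can be worth a logarithmic factor in the exponent, because it helps the learner allocate samples (Audibert, Bubeck, and Munos 2010; Carpentier and Locatelli 2016). An offline learner allocates nothing, so our gains have a different cause.

If an algorithm must be consistent on instances of arbitrarily large hardness, the classical change of measure limits its asymptotic exponent to $O(1/H)$ (see Kaufmann, Cappé, and Garivier 2016). Our results do not conflict with this. They concern the stronger notion of optimality used by Chen and Tan.

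### 1.2 Our Contributions

1. We show that the lower bound of Chen and Tan fails outside $\mathcal Q$ by a factor $\Omega((q+1)^2)$ in the exponent (Theorem 3.2). For $d=2$, this factor has order $S^2A^2$. We also find the exact constant at which their condition stops being sufficient (Proposition 3.3).
2. Our main result is a lower bound for every consistent instance, which matches these examples up to logarithmic factors (Theorem 4.4). Given $q$, it does not depend on $S$ and depends only logarithmically on $A$.
3. For tabular rewards and arbitrary comparison graphs, we determine the worst-case factor with its leading constant (Theorem 5.1). The proof rests on a Kraft-type inequality for electrical networks (Lemma 4.2).

## 2 Preliminaries and Problem Setup

There are $S$ states and $A\ge2$ actions. Action $i$ in state $k$ has a known feature $\phi(k,i)\in\mathbb R^d$ and reward $r_{k,i}=\langle\phi(k,i),\theta\rangle$. Features within a state are distinct. Each state has a unique best action $i_k^*$, and $\Delta_{k,i}=r_{k,i_k^*}-r_{k,i}$.

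A *pair* is a triple $e=(k,i,j)$ with $i\ne j$, and we write $x_e=\phi(k,i)-\phi(k,j)$. Sums over pairs count each unordered pair once. The dataset contains $nN_e$ comparisons of $e$, where $\sum_eN_e=1$. The labels are independent, and $i$ beats $j$ with probability $1/(1+\exp(-\langle x_e,\theta\rangle))$. An algorithm $\Pi$ outputs actions $\hat i_k$ and incurs the simple regret
$$R_n=\sum_k\rho_k\Delta_{k,\hat i_k},$$
where $\rho$ is a distribution with positive entries.

An instance is $v=(\rho,\phi,N,\theta)$. An *alternative* $v'$ differs from $v$ only in its parameter $\theta'$.

Only feature differences matter, so we assume that the $x_e$ span $\mathbb R^d$. All instances are *consistent* in the sense of Chen and Tan, which then means that $V=\sum_eN_ex_ex_e^\top$ is invertible. Put $\gamma_e=\|x_e\|_{V^{-1}}^2$. By the closed form of their locally optimal weights, their hardness is
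$$H(v)=\max_{k,\ i\ne i_k^*}\frac{\gamma_{(k,i_k^*,i)}}{\Delta_{k,i}^2}.\tag{1}$$
We set $H=\infty$ if some best action is not unique. For $b>1$, let $\mathcal Q_b$ contain the instances in which all ratios in (1) but one are at most $H(v)/b$. The class of Chen and Tan is $\mathcal Q=\mathcal Q_4$.

**Assumption 2.1 (Bounded Gaps).** We have $\Delta_{\max}:=\max_{k,i}\Delta_{k,i}\le2L$ for a known $L$.

This follows from the usual assumption $|r_{k,i}|\le L$. We need it only for upper bounds on the regret.

**Definition 2.2 (Redundancy, Separation, Gain).** The *redundancy* of $v$ is $q=S(A-1)-d\ge0$. For $h\ge H(v)$, its *separation* is
$$D_h(v)=\min\{\|\theta'-\theta\|_V:\ H(v')\le h,\ \ i_k^*(v')\ne i_k^*(v)\text{ for some }k\}.$$
Its *gain* is $G(v)=H(v)\,D_{8H(v)}(v)^2$.

The feasible set is a finite union of polyhedra. It is nonempty, since it contains large multiples of generic points near $-\theta$. Hence the minimum is attained. Some constraint is tight at a minimizer, so $H(v')=h$ there.

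Applying the Cauchy–Schwarz inequality to the pair formed by the two different best actions gives
$$D_h(v)\ge H(v)^{-1/2}+h^{-1/2}.\tag{2}$$
Rescaling $\theta$ by a positive number leaves $G(v)$ unchanged. Theorem 3.1 and Lemma 4.1 show that the two-point exponent has order $G(v)/H(v)$, so the question is how large $G(v)$ can be.

## 3 The Proposed Algorithm: RL-CAP

A cap on the hardness excludes every parameter under which some best action is nearly tied. RL with a hardness cap, or RL-CAP, maximizes the likelihood over the remaining parameters. Imposing margins on all the decisions to be made is also the idea behind transductive support vector machines (Joachims 1999).

Let $x_\iota$ and $\sigma_\iota\in\{0,1\}$ be the feature difference and the label of the $\iota$-th comparison.

> **Algorithm 1: RL-CAP**
>
> **Input:** the dataset, the features, $L$, and a cap $h$.
>
> 1. Let $\Theta_h$ be the compact set of parameters with $H\le h$ and $\Delta_{\max}\le2L$. If it is empty, return arbitrary actions.
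> 2. Find $\hat\theta\in\Theta_h$ maximizing $\mathcal L(\vartheta)=\sum_\iota\big[\sigma_\iota\langle x_\iota,\vartheta\rangle-\ln(1+e^{\langle x_\iota,\vartheta\rangle})\big]$.
> 3. Return the best action under $\hat\theta$ in each state.

**Computational Complexity:** For $q=0$, Step 2 splits into $SA$ concave programs. In general it can be solved with one such program per policy, and we make no claim of efficiency.

### 3.1 Upper Bound of RL-CAP

Let $c_L=e^{2L}/(1+e^{2L})^2$.

**Theorem 3.1 (Instance-Dependent Upper Bound).** *Under Assumption 2.1, for all $h\ge H(v)$ and all $n$,*
$$\mathbb E_v^{\text{RL-CAP}}[R_n]\le2L\exp\Big(-\tfrac12\big(c_L\sqrt n\,D_h(v)-\sqrt d\big)_+^2\Big).$$

The cap can also be chosen without knowing $H(v)$. With $h=c_L^2n/d$, the bound holds on every instance with $H(v)^{-1/2}$ in place of $D_h(v)$. This follows from (2) when $H(v)\le h$ and is trivial otherwise. The full gain $G(v)$ is then realized at the sample sizes for which $H(v)\le h\le8H(v)$.

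**Theorem 3.2 (Instances with a Large Gain).** *Whenever $2\le d\le S(A-1)$, there is an instance $v$ with arbitrarily small rewards and $G(v)\ge(q+1)^2/2$. With $h=8H(v)$ and all sufficiently large $n$,*
$$\mathbb E_v^{\text{RL-CAP}}[R_n]\le\exp\Big(-\frac{c_L^2(q+1)^2\,n}{5H(v)}\Big).$$
*The same bound holds for $\inf_\Pi\{\mathbb E_v^\Pi[R_n]+\mathbb E_{v'}^\Pi[R_n]\}$, for every alternative $v'$ that satisfies Assumption 2.1 and $H(v')\le8H(v)$.*

Thus no choice of alternative extends the lower bound of Chen and Tan to all instances. In the construction, $q+1$ nearly parallel decision boundaries lie so close together that every parameter between them is too hard. An admissible alternative has to cross all of them.

**Proposition 3.3 (Sharp Threshold for $\mathcal Q$).** *If $b\ge3/2+\sqrt2$, then $G(v)=(1+8^{-1/2})^2$ for every $v\in\mathcal Q_b$. If $1<b<3/2+\sqrt2$, then for each $S\ge2$ the class $\mathcal Q_b$ contains an instance with $A=d=2$ and $G(v)\ge(S-1)^2/2$.*

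## 4 Instance-Dependent Lower Bound

We now show that Theorem 3.2 is nearly the largest possible improvement. We first state three lemmas.

**Lemma 4.1.** *Let $v'$ attain $D=D_h(v)$. For all $n$,*
$$\inf_\Pi\{\mathbb E_v^\Pi[R_n]+\mathbb E_{v'}^\Pi[R_n]\}\ge\min_k\rho_k\cdot\min_e\sqrt{\gamma_e/h}\cdot\exp\Big(-\frac{nD^2}{32}-\frac{\sqrt nD}{4}\Big).$$

Since $c_L\to1/4$ as $L\to0$, the constant $1/32$ agrees with Theorem 3.1 in the limit of small rewards.

To construct a nearby alternative, we view the comparisons in each state as an electrical network with conductances $N_e$. Let $W$ be the space of all reward tables $f(k,i)$, modulo a constant in each state. For $e=(k,i,j)$, write
$$f(e)=f(k,i)-f(k,j),\qquad\mathcal E(f)=\sum_eN_ef(e)^2.$$
When the state is clear, we write $f(i,j)$ for $f(e)$. If the network of each state is connected, the *effective resistance* is $R_e=\max_{f\in W\setminus\{0\}}f(e)^2/\mathcal E(f)$.

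The tables realized by the features form a subspace $U\subseteq W$ of codimension $q$. We identify $U$ with $\mathbb R^d$ through
$$y=V^{1/2}\theta,\qquad\psi_{k,i}=V^{-1/2}\phi(k,i),\qquad y(k,i)=\langle\psi_{k,i},y\rangle.$$
Then $\mathcal E(y)=\|y\|^2$ and $\gamma_e=\max_{f\in U\setminus\{0\}}f(e)^2/\mathcal E(f)$. We call $|e|:=\sqrt{\gamma_e}=\|\psi_{k,i}-\psi_{k,j}\|$ the *length* of $e$.

The next lemma bounds the energy needed to make some action a clear winner when all tables are allowed.

**Lemma 4.2 (Kraft-Type Inequality).** *Consider a connected network on $A$ actions, a reward vector $y$, and $\tau>0$. Let*
$$\kappa_i=\min\big\{\mathcal E(f)/\tau^2:\ (y+f)(i,j)\ge\tau\sqrt{R_{ij}}\ \text{ for all }j\ne i\big\}.$$
*Let $g$ be a standard Gaussian vector for the inner product given by $\mathcal E$, and let $\beta=\sqrt{2\pi}\ln2$. Then*
$$\mathbb P(i\text{ maximizes }y+\tau g/\beta)\le2^{-\kappa_i}.$$
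*In particular, $\sum_i2^{-\kappa_i}\ge1$ and $\min_i\kappa_i\le\log_2A$.*

When $q>0$, the perturbation $f$ need not lie in $U$, and $R_e$ may be far larger than $\gamma_e$. We address both problems by adding fictitious comparisons, which are used only in the proof.

**Lemma 4.3 (Augmentation).** *Let $\zeta\in(0,1]$ and $B=q/\zeta$. There are weights $w_e\ge0$ such that the network $N+w$ is connected in each state and has the following properties, where primes denote quantities computed from $N+w$.*

*(a) We have $\sum_ew_e\gamma_e\le B$, and $0\le R'_e-\gamma'_e\le\zeta\gamma_e$ for every $e$. In particular, $R'_e\le2\gamma_e$.*

*(b) Call $e$ **shorted** if $R'_e<\gamma_e/300$. There are at most $B$ closed balls in $\mathbb R^d$, each assigned to a state, with the following property. For every shorted pair $e=(k,i,j)$, some ball assigned to $k$ has radius at most $13|e|$ and contains both $\psi_{k,i}$ and $\psi_{k,j}$.*

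Pairs that are not shorted behave like tabular pairs, so Lemma 4.2 can separate them. Shorted pairs may be numerous, but they occupy only $B$ combinations of location and scale. We separate them with the selection argument from the plank theorem of Bang (1951). Combining the two steps gives our main result.

**Theorem 4.4 (Lower Bound for All Instances).** *There is an absolute constant $C$ such that every consistent instance satisfies*
$$G(v)\le C(q+1)^2\log^6((q+2)A).$$
*Consequently, there is an alternative $v'$ with $H(v')=8H(v)$ such that, for all sufficiently large $n$,*
$$\inf_\Pi\{\mathbb E_v^\Pi[R_n]+\mathbb E_{v'}^\Pi[R_n]\}\ge\exp\Big(-C(q+1)^2\log^6((q+2)A)\cdot\frac n{H(v)}\Big).$$

Like the alternative of Chen and Tan, $v'$ may have larger gaps than $v$. The triangle inequality gives $|e|\le2\Delta_{\max}(v)\sqrt{H(v)}$ for all $e$. Hence $\Delta_{\max}(v')\le(1+2\sqrt{G(v)})\Delta_{\max}(v)$, and $v'$ satisfies Assumption 2.1 whenever $v$ does so with this much slack.

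## 5 Specialization to the Tabular Setting

When $q=0$, every reward table is realizable and $\gamma_e=R_e$. This is the classical Bradley–Terry–Luce model on an arbitrary connected graph in each state.

**Theorem 5.1 (Sharp Tabular Gain).** *For all $S\ge1$ and $A\ge2$,*
$$\tfrac18\log_2(A-1)+1.7\ \le\ \sup_{v:\,q=0}G(v)\ \le\ \tfrac18\log_2(A-1)+3.1.$$

The instances giving the left inequality compare actions along a path, and all their suboptimal actions have the same reward. So a restriction such as $\mathcal Q$ is needed even without function approximation.

## 6 Extension to $(\varepsilon,\delta)$-Differential Privacy

Chen and Tan showed that label privacy does not affect the order of their exponent. The same holds for the improved exponent.

RL-CAP reads the labels only through $\sum_\iota\sigma_\iota V^{-1/2}x_\iota$, which has sensitivity at most $\max_e|e|$. For $\varepsilon,\delta\in(0,1)$, add Gaussian noise of variance $s^2=2\max_e\gamma_e\ln(1.25/\delta)/\varepsilon^2$ to each coordinate. The result is $(\varepsilon,\delta)$-private (Dwork and Roth 2014, Theorem A.1).

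In the proof of Theorem 3.1, the variance proxy $n/4$ becomes $n/4+s^2$. The theorem therefore holds with $\sqrt n$ replaced by $n/\sqrt{n+4s^2}$, which leaves its exponent unchanged.

## 7 Related Works Beyond PbRL

**Plank Theorems:** Finding a parameter far from all decision boundaries is a covering problem. Applying the theorem of Bang (1951) to all $S\binom A2$ boundaries gives $G=O(S^2A^4)$. For one state, the theorem of Kadets (2005) gives $O(A^2)$; see also Akopyan and Karasev (2012). These bounds count all actions and do not improve as $d$ approaches $S(A-1)$. Step 1 of our proof of Theorem 4.4 is Bang's norm-maximizing selection, in the multi-choice form used by Kadets, Balitskiy (2020), and Ambrus (2023). Our contribution is the reduction that lets this step be applied only about $q$ times.

**Designs and Networks:** Lemma 4.3(a) adapts the optimality conditions of Kiefer and Wolfowitz (1960) to a ratio of determinants. Part (b) uses a variant of the resistance identity of Foster (1949) and the farthest-point ordering of Gonzalez (1985). The link between capacity and Gaussian positivity probabilities is familiar from entropic repulsion (Bolthausen, Deuschel, and Zeitouni 1995). Lemma 4.2 gives a non-asymptotic inequality of this kind.

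## 8 Concluding Remarks

Among instances of comparable hardness, the exponent $1/H$ can be improved. The largest possible improvement is $(q+1)^2$ up to logarithmic factors, and it has order $\log A$ when $q=0$. We have not determined the correct logarithmic factors for $q\ge1$. We also do not know whether the quadratic gain can be attained in polynomial time for general $d$.

# Technical Appendix

Throughout, $\mu=H(v)^{-1/2}$ and $\nu=\mu/\sqrt8$. A state *has margin $t$* at $y\in U$ if some action $i$ satisfies $y(e)\ge t|e|$ for all pairs $e=(k,i,j)$ of that state. Thus $H(v')\le8H(v)$ exactly when every state has margin $\nu$ under $v'$.

## A Useful Facts

**Fact A.1** (Klein and Randić 1993; Dörfler and Bullo 2013). In a connected network, effective resistance satisfies the triangle inequality. In a tree, it is the sum of $1/N_e$ along the connecting path. For a set $T$ of vertices, let $\mathcal E^T(f)$ be the least energy of a function that agrees with $f$ on $T$. Then $\mathcal E^T(f)=\sum_{e\subseteq T}N^T_ef(e)^2$ for some $N_e^T\ge0$.

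**Fact A.2** (Brascamp and Lieb 1976; Ball 1989). Let $u_j$ be unit vectors and let $\alpha_j>0$ satisfy $\sum_j\alpha_ju_ju_j^\top\preceq I$. For a standard Gaussian vector $g$ and real numbers $t_j$,
$$\mathbb P(\langle u_j,g\rangle\ge t_j\text{ for all }j)\le\prod_j\bar\Phi(t_j)^{\alpha_j},$$
where $\bar\Phi$ is the standard normal tail. This is the geometric Brascamp–Lieb inequality for truncated Gaussian densities, after the sum is completed to $I$ using untruncated ones.

**Fact A.3** (Sampford 1953). The second derivative of $-\ln\bar\Phi$ is increasing and takes values in $(0,1)$.

**Fact A.4** (Hsu, Kakade, and Zhang 2012). If $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^d$, then $\mathbb P(\|\xi\|\ge t)\le\exp(-\frac12(t-\sqrt d)_+^2)$.

## B Proof of Upper Bounds

**Proof of Theorem 3.1.** All logits along the segment from $\theta$ to $\hat\theta$ lie in $[-2L,2L]$, so $-\nabla^2\mathcal L\succeq c_LnV$ there. Since $\theta\in\Theta_h$,
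$$0\le\mathcal L(\hat\theta)-\mathcal L(\theta)\le\langle\nabla\mathcal L(\theta),\hat\theta-\theta\rangle-\tfrac12c_Ln\|\hat\theta-\theta\|_V^2.$$
If $R_n>0$, then $\|\hat\theta-\theta\|_V\ge D_h(v)$, and hence $\|V^{-1/2}\nabla\mathcal L(\theta)\|\ge c_LnD_h(v)/2$.

By Hoeffding's lemma, $V^{-1/2}\nabla\mathcal L(\theta)=\sum_\iota(\sigma_\iota-\mathbb E\sigma_\iota)V^{-1/2}x_\iota$ has variance proxy $n/4$ in every direction. Fact A.4 and $R_n\le2L$ complete the proof. ∎

**Proof of Theorem 3.2.** *Construction.* Put $\nu=8^{-1/2}$, fix $\nu'\in(0,\nu)$, and let $\alpha\downarrow0$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, define $q+d=S(A-1)$ unit vectors
$$u_j=\cos(j\alpha)\mathbf e_1-\sin(j\alpha)\mathbf e_2\quad(0\le j\le q),\qquad u_{q+j}=-\mathbf e_{j+1}\quad(1\le j<d).$$
Set $\phi(k,1)=0$ and
$$\phi(k,i+1)-\phi(k,i)=\sqrt d\,u_{(k-1)(A-1)+i-1}.$$
Give proportion $1/d$ to each of the consecutive pairs corresponding to $u_0,u_{q+1},\dots,u_{q+d-1}$. Then $V=I$. Take $\theta=(-1,t,\dots,t)$ with $t=2\nu'/\alpha$.

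*Hardness.* The number $-\langle u_j,\theta\rangle$ equals $1$ for $j=0$, equals $1+2j\nu'+o(1)$ for $1\le j\le q$, and tends to infinity for $j>q$. For small $\alpha$, all these numbers are at least $1$. So action 1 is best in every state, and by the triangle inequality every state has margin $1$. The pair corresponding to $u_0$ attains this margin, so $H(v)=1$.

*Separation.* Let $\theta'$ have margin $\nu$ in every state and a different optimal policy. We may assume $\|\theta'-\theta\|\le1+(2q+1)\nu$, since otherwise the bound below already holds. Put $s_j=\langle u_j,\theta'\rangle$. Uniformly over such $\theta'$,
$$s_j=\theta'_1-2j\nu'+o(1)\quad(j\le q),\qquad s_j\to-\infty\quad(j>q).$$
Thus $s_0,\dots,s_q$ decrease in steps smaller than $2\nu$.

In each state, the increment $s_j$ leading into the best action, if there is one, is at least $\nu$. The increment leading out of it, if there is one, is at most $-\nu$. By monotonicity, $|s_j|\ge\nu$ for all $j\le q$. Hence $s_0,\dots,s_q$ have a common sign. This sign is positive, because the optimal policy has changed. Therefore
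$$\|\theta'-\theta\|\ge s_q-\langle u_q,\theta\rangle\ge1+\nu+2q\nu'-o(1).$$
For $\nu'$ close to $\nu$ and small $\alpha$, this exceeds $2(q+1)\nu$. So $G(v)\ge(q+1)^2/2$. Rescaling $\theta$ now makes the rewards arbitrarily small.

*Regret.* The first bound follows from Theorem 3.1. For the second, the infimum is zero if $v'$ has the same optimal policy as $v$. Otherwise, apply the proof of Theorem 3.1 under each instance to the maximizer of $\mathcal L$ over $\{\theta,\theta'\}$. ∎

**Proof of Proposition 3.3.** Note that $3/2+\sqrt2=(1+2\nu/\mu)^2$. Suppose that $b$ is at least this number. Let $e^*=(k,i_k^*,\bar i)$ attain (1), and let $u$ be the unit vector along $\psi_{k,i_k^*}-\psi_{k,\bar i}$. Put $y'=y-(\mu+\nu)u$.

Every other pair $e$ in (1) has $y(e)\ge(\mu+2\nu)|e|$, so $y'(e)\ge\nu|e|$. Also $y'(e^*)=-\nu|e^*|$. Adding the reward differences from $\bar i$ to $i_k^*$ and from $i_k^*$ to $j$, and using the triangle inequality, shows that $\bar i$ is best in state $k$ with margin $\nu$. So (2) holds with equality.

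For smaller $b$, use the preceding construction with $A=d=2$ and $(1+2\nu')^2>b$. For small $\alpha$ it lies in $\mathcal Q_b$, and $q+1=S-1$. ∎

## C Proof of Lower Bound

**Proof of Lemma 4.1.** Let $P$, $P'$ and $\bar P$ be the laws of the labels under $\theta$, $\theta'$ and their midpoint. Consider a state $k$ whose best actions differ. Every output in that state has gap at least $\min_e\sqrt{\gamma_e/h}$ under one of the two instances. So the sum of the regrets is at least $\rho_k\min_e\sqrt{\gamma_e/h}\,\sum\min(P,P')$.

Put $Z=\frac12\sum_\iota(\sigma_\iota-\mathbb E_{\bar P}\sigma_\iota)\langle x_\iota,\theta'-\theta\rangle$. Then
$$\ln(\bar P/P)=D_{\rm KL}(\bar P\|P)+Z,\qquad\ln(\bar P/P')=D_{\rm KL}(\bar P\|P')-Z.$$
Bernoulli variances are at most $1/4$. Hence both divergences are at most $nD^2/32$, and $\mathbb E_{\bar P}Z^2\le nD^2/16$. By Jensen's inequality,
$$\sum\min(P,P')\ge\mathbb E_{\bar P}\,e^{-nD^2/32-|Z|}\ge e^{-nD^2/32-\sqrt nD/4}.\qquad∎$$

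**Lemma C.1.** *With $\beta=\sqrt{2\pi}\ln2$,*
$$-\log_2\bar\Phi(\beta t)\ge(1+t)^2\quad(t\ge-1),\qquad-\log_2\bar\Phi(\beta t)\le1+2t+(\pi\ln2)t^2\quad(t\in\mathbb R).$$

*Proof.* Let $F(t)=-\log_2\bar\Phi(\beta t)$. Direct computation gives $F(0)=1$, $F'(0)=2$ and $F''(0)=4\ln2>2$. By Fact A.3, $F''$ is increasing and is less than $\beta^2/\ln2=2\pi\ln2$. This proves the second inequality.

The function $F(t)-(1+t)^2$ vanishes at $0$ together with its derivative. For some $t_0\in[-1,0)$, it is concave on $[-1,t_0]$ and convex on $[t_0,\infty)$. It is therefore nonnegative on $[t_0,\infty)$. It is positive at $-1$, so by concavity it is nonnegative on $[-1,t_0]$ as well. ∎

**Proof of Lemma 4.2.** By scaling, take $\tau=1$. All inner products are those given by $\mathcal E$. Fix $i$, and let $u_j$ be the unit vector representing $f\mapsto f(i,j)/\sqrt{R_{ij}}$. By Fact A.1,
$$\Sigma_{jl}:=\langle u_j,u_l\rangle=\frac{R_{ij}+R_{il}-R_{jl}}{2\sqrt{R_{ij}R_{il}}}\ge0.$$

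Let $f$ attain $\kappa_i$. We may assume $f\ne0$. The optimality conditions give $f=\sum_{j\in J}\lambda_ju_j$, where $\lambda_j>0$ and $\langle u_j,y+f\rangle=1$ for $j\in J$. Put
$$b_j=\langle u_j,f\rangle=\sum_{l\in J}\Sigma_{jl}\lambda_l>0,\qquad\alpha_j=\lambda_j/b_j.$$
For real numbers $a_j$, we have $2a_ja_l\le a_j^2\lambda_l/\lambda_j+a_l^2\lambda_j/\lambda_l$. Since $\Sigma_{jl}\ge0$,
$$\Big\|\sum_{j\in J}a_ju_j\Big\|^2\le\sum_{j,l\in J}\Sigma_{jl}\,a_j^2\frac{\lambda_l}{\lambda_j}=\sum_{j\in J}\frac{a_j^2}{\alpha_j}.$$
So the matrix with columns $\sqrt{\alpha_j}u_j$ has norm at most one. Equivalently, $\sum_j\alpha_ju_ju_j^\top\preceq I$.

If $i$ maximizes $y+g/\beta$, then $\langle u_j,g\rangle\ge-\beta\langle u_j,y\rangle=\beta(b_j-1)$ for all $j\in J$. By Fact A.2 and Lemma C.1, this event has probability at most
$$\prod_{j\in J}2^{-\alpha_jb_j^2}=2^{-\sum_j\lambda_jb_j}=2^{-\mathcal E(f)}=2^{-\kappa_i}.\qquad∎$$

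**Proof of Lemma 4.3.** *Part (a).* Fix bases of $W$ and $U$. Over $w\ge0$, maximize
$$\frac{\det(\mathcal E'|_W)}{\det(\mathcal E'|_U)}\exp\Big(-\zeta\sum_ew_e\gamma_e\Big).$$
The denominator is at least $\det(\mathcal E|_U)>0$, the numerator is a polynomial, and every $\gamma_e$ is positive. So the function is continuous and vanishes at infinity. It is positive when all $w_e>0$, so it attains a positive maximum. There $\mathcal E'$ is positive definite on $W$, which means that each network is connected.

The logarithmic derivative in $w_e$ is $R'_e-\gamma'_e-\zeta\gamma_e$. At the maximum it is nonpositive, and it is zero if $w_e>0$. Also $R'_e\ge\gamma'_e$, because $U\subseteq W$. Taking traces gives
$$\zeta\sum_ew_e\gamma_e\le\sum_e(N_e+w_e)(R'_e-\gamma'_e)=\dim W-\dim U=q.$$
Finally, $\gamma'_e\le\gamma_e$ gives $R'_e\le2\gamma_e$.

*Part (b), a trace bound.* Let $T$ be a set of state–action pairs. Apply Fact A.1 to $N+w$ in each state, and let $\mathcal E^T$ be the sum of the resulting forms. This form has rank at most $|T|$ and satisfies $\mathcal E^T\le\mathcal E'$.

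Choose an $\mathcal E$-orthonormal basis $g_1,\dots,g_d$ of $U$ that diagonalizes $\mathcal E^T|_U$. Then $\gamma_e=\sum_sg_s(e)^2$. At most $|T|$ of the values $\mathcal E^T(g_s)$ are nonzero, and each is at most $1+\sum_ew_eg_s(e)^2$. Therefore
$$\sum_eN^T_e\gamma_e=\sum_s\mathcal E^T(g_s)\le|T|+B.\tag{3}$$

*Few locations.* For each shorted pair $e$, draw open balls of radius $|e|/10$ around both of its endpoints. In each state, scan these balls by increasing radius, and keep a ball if it is disjoint from those already kept in that state.

Suppose that $p$ balls are kept in total. Let ball $t$ have center $c_t$ and come from the pair $e_t$. Let $T$ contain both endpoints of each $e_t$, so that $|T|\le2p$. On the state of ball $t$, define
$$f_t(k,i)=\big(|e_t|/10-\|\psi_{k,i}-c_t\|\big)_+,$$
and let $f_t$ be zero elsewhere.

Each $f_t$ is 1-Lipschitz in $\psi$. If $\psi_{k,i}$ and $\psi_{k,j}$ lie in different kept balls $t$ and $s$ of state $k$, disjointness gives $f_t(k,i)+f_s(k,j)\le\|\psi_{k,i}-\psi_{k,j}\|$. In all cases, therefore, $\sum_tf_t(e)^2\le\gamma_e$.

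On the other hand, $\mathcal E^T(f_t)\ge f_t(e_t)^2/R'_{e_t}\ge3$. Summing over $t$ and using (3) gives $3p\le2p+B$. Hence $p\le B$.

*Few scales.* In each state, order the kept centers as $z_1,z_2,\dots$, always choosing next a center farthest from those already chosen. Let $t_l$ be that distance, with $t_1=\infty$. The $t_l$ are nonincreasing. For each $l\ge2$, assign to the state the closed ball with center $z_l$ and radius $7t_l$. This gives at most $B$ balls in total.

Let $e$ be shorted. By the scanning rule, each endpoint of $e$ is within $|e|/5$ of a kept center. Every kept center is within $|e|/5$ of some $z_l$ with $t_l>|e|/5$. So the two endpoints are within $2|e|/5$ of two such points. These points are distinct and at most $9|e|/5$ apart.

The later of the two has $|e|/5<t_l\le9|e|/5$, and it is within $7|e|/5$ of both endpoints. Its ball contains both endpoints and has radius at most $13|e|$. ∎

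**Proof of Theorem 4.4.** Put
$$\ell=\sqrt{\log_2A},\qquad X=(q+2)A,\qquad a=\frac1{10^4\ell^2},\qquad\zeta=\frac a{24\ln X},$$
and apply Lemma 4.3 with $B=q/\zeta$. Also put $\eta=100\ell\nu$ and $\lambda=312\eta$.

Let $e^*$ attain (1), so that $y(e^*)=\mu|e^*|$. Let $u\in U$ be the unit vector with $u(e^*)=|e^*|$. We start from
$$y_0=y-(\mu+\lambda B+\eta)u.$$

*Step 1: a move for the shorted pairs.* Let the balls of Lemma 4.3(b) have centers $z_l$ and radii $s_l$. Let $P_l$ be the set of points $\psi_{k,i}$ of the assigned state that lie in ball $l$. Choose $p_l\in P_l$ to maximize the norm of
$$y_1=y_0+\lambda\sum_l\frac{p_l-z_l}{s_l}.$$
Then $\|y_1-y_0\|\le\lambda B$. Replacing one $p_l$ by $p\in P_l$ cannot increase the norm. Expanding the square gives
$$\langle y_1,p_l-p\rangle\ge\frac\lambda{2s_l}\|p_l-p\|^2\qquad(p\in P_l).\tag{4}$$

*Step 2: random tabular moves.* Let $\mathcal K$ be the set of states that do not have margin $2\nu$ at $y_1$. In this step, norms and projections on $W$ are those given by $\mathcal E'$.

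For $k\in\mathcal K$, let $F_k$ be the compact set of tables $f$ supported on state $k$, of norm at most $70\ell\nu$, for which some action $i$ satisfies
$$(y_1+f)(e)\ge35\nu\sqrt{R'_e}\qquad\text{for all }e=(k,i,j).\tag{5}$$
For a unit vector $z$ supported on state $k$, apply Lemma 4.2 at $y_1+35\ell\nu z$ with $\tau=35\nu$. It yields a table satisfying (5) within distance $35\ell\nu$ of $35\ell\nu z$. This table lies in $F_k$ and has nonnegative inner product with $z$. Since $z$ is arbitrary, the separation theorem shows that $0$ is in the convex hull of $F_k$.

We can therefore draw independent $f_k\in F_k$ with mean zero. Put $f=\sum_{k\in\mathcal K}f_k$. Let $Q$ be the projection onto the orthogonal complement of $U$, which has rank $q$. We claim that, with positive probability,
$$|(Qf)(e)|\le\nu|e|\qquad\text{for every pair }e.\tag{6}$$

Let $\Pi_k$ be the projection onto state $k$, and put $\omega_k=\operatorname{tr}(\Pi_kQ\Pi_k)$, so that $\sum_k\omega_k=q$. Let $\chi_e\in W$ represent evaluation at $e$. For $e$ in state $k$, we have $\|Q\chi_e\|^2=R'_e-\gamma'_e\le\zeta\gamma_e$. We also have $\|Q\chi_e\|^2\le\omega_kR'_e\le2\omega_k\gamma_e$.

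Now $(Qf)(e)=\sum_{k'}\langle\Pi_{k'}Q\chi_e,f_{k'}\rangle$ is a sum of independent centered terms, bounded in absolute value by $70\ell\nu\|\Pi_{k'}Q\chi_e\|$. If $\omega_k=0$, the sum vanishes. Otherwise, Hoeffding's inequality gives
$$\mathbb P\big(|(Qf)(e)|>\nu|e|\big)\le2\exp\Big(-\frac a{\min(\zeta,2\omega_k)}\Big)\le\frac{4\omega_k}\zeta e^{-a/\zeta}.$$
The last step uses that $se^{-s}$ decreases for $s\ge1$. Summing over all pairs, and using $se^{-s}\le e^{-s/2}$ and $X\ge4$, bounds the failure probability by
$$\frac{2A^2q}{a}\,X^{-12}\le2\cdot10^4X^{-9}<1.$$

Fix an outcome satisfying (6), and put $y'=y_1+f-Qf\in U$. Since $R'_e\le2\gamma_e$,
$$|(y'-y_1)(e)|\le(70\sqrt2\,\ell+1)\nu|e|\le\eta|e|\qquad\text{for every }e.\tag{7}$$

*Step 3: $y'$ is an admissible alternative.* By (6), every state outside $\mathcal K$ has margin $\nu$ at $y'$. Let $k\in\mathcal K$, and let $i$ be the action in (5) for $f_k$. For all $e=(k,i,j)$,
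$$y'(e)\ge35\nu\sqrt{R'_e}-\nu|e|.\tag{8}$$
If $e$ is not shorted, this is at least $\nu|e|$, since $35>2\sqrt{300}$.

Suppose that $e$ is shorted. Take a ball $l$ that contains both endpoints and has $s_l\le13|e|$. Put $t=\|p_l-\psi_{k,i}\|$. By (8), the action at $p_l$ beats $i$ under $y'$ by at most $\nu t$. Then (4) and (7) give
$$\frac\lambda{2s_l}t^2\le\langle y_1,p_l-\psi_{k,i}\rangle\le(\nu+\eta)t\le2\eta t.$$
Hence $t\le4\eta s_l/\lambda\le|e|/2$, and so $\|p_l-\psi_{k,j}\|\ge|e|/2$. Using (4) again,
$$y_1(e)=\langle y_1,p_l-\psi_{k,j}\rangle-\langle y_1,p_l-\psi_{k,i}\rangle\ge\frac\lambda{104}|e|-\eta|e|=2\eta|e|.$$
By (7), $y'(e)\ge\eta|e|\ge\nu|e|$. So every state has margin $\nu$ at $y'$.

Moreover,
$$\frac{y'(e^*)}{|e^*|}\le\mu-(\mu+\lambda B+\eta)+\lambda B+\eta=0,$$
so the optimal policy has changed.

*Step 4: the distance.* We have
$$\Gamma:=\|y_1-y\|\le\mu+2\lambda B+\eta=O(\ell(1+B)\mu).$$
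It remains to bound $|\mathcal K|$. For each state $k$, let $m_k=\max_e|(y_1-y)(e)|/|e|$ and $B_k=\sum_ew_e\gamma_e$, where $e$ ranges over the pairs of that state. Let $E_k$ be the contribution of state $k$ to $\mathcal E(y_1-y)=\Gamma^2$.

Since $R'_e\le2\gamma_e$, we have $m_k^2\le2(E_k+B_km_k^2)$. If $k\in\mathcal K$, then $m_k\ge\mu-2\nu\ge\mu/4$. So each $k\in\mathcal K$ has $B_k>1/4$ or $E_k\ge\mu^2/64$. Thus
$$|\mathcal K|\le4B+64\Gamma^2/\mu^2=O(\ell^2(1+B)^2).$$

Because $\mathcal E\le\mathcal E'$ and $I-Q$ is an orthogonal projection for $\mathcal E'$,
$$\|y'-y_1\|^2\le\mathcal E'(f)\le(70\ell\nu)^2|\mathcal K|.$$
Therefore $G(v)\le\|y'-y\|^2/\mu^2=O(\ell^4(1+B)^2)$. Since $B=O(q\ell^2\ln X)$, this is $O((q+1)^2\log^6X)$. The regret bound follows from Lemma 4.1. ∎

## D Proof of Theorem 5.1

*Right inequality.* Here $U=W$ and $\gamma_e=R_e$. Apply Lemma 4.2 with $\tau=\nu$ to a state $k$ that attains (1). Under $y+\nu g/\beta$, the hardest competitor beats $i_k^*$ with probability $\bar\Phi(\beta\mu/\nu)$. Hence
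$$\sum_{i\ne i_k^*}2^{-\kappa_i}\ge\bar\Phi(\beta\sqrt8).$$
By Lemma C.1, some $i\ne i_k^*$ satisfies
$$\kappa_i\le\log_2(A-1)+1+2\sqrt8+8\pi\ln2.$$
The corresponding perturbation makes $i$ best with margin $\nu$ and leaves the other states unchanged. So $G(v)\le\kappa_i/8\le\frac18\log_2(A-1)+3.1$.

*Left inequality.* Use the same instance in each state. Compare actions along the path $1,2,\dots,A$. Give action 1 a reward $\Delta>0$ and all other actions reward $0$.

Assign level $0$ to the edge $\{1,2\}$. Split $\{2,\dots,A\}$ into two intervals whose sizes differ by at most one, and assign level $1$ to the edge between them. Continue recursively, raising the level by one each time, until only singletons remain. Every action $i\ge2$ then lies in an interval that is split at each of the levels $1,\dots,p$, where $p=\lfloor\log_2(A-1)\rfloor$.

Give an edge of level $l$ a proportion $N_e\propto\epsilon^{-l}$, and let $\epsilon\downarrow0$. Note that $\Delta\ge\mu\sqrt{R_{12}}$.

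Let $y+f$ attain $D=D_{8H(v)}(v)$. By the right inequality, $D/\mu$ is bounded independently of $\epsilon$. In some state, the best action under $y+f$ is an $i\ge2$.

Let $e_0=\{1,2\}$, and for $1\le l\le p$ let $e_l$ be the level-$l$ edge that splits the interval containing $i$. Write $e_l=\{j,j'\}$ with $j$ on the side of $i$. The margin of $i$ over $j'$ gives
$$f(i,j')\ge\big(\nu+\mu\mathbf 1\{l=0\}\big)\sqrt{R_{e_l}}.$$
All edges between $i$ and $j$ have level greater than $l$. So $R_{ij}\le A\epsilon R_{e_l}$, and hence $|f(i,j)|\le D\sqrt{A\epsilon R_{e_l}}$. Since $N_{e_l}=1/R_{e_l}$,
$$\sqrt{N_{e_l}}\,f(j,j')\ge\nu+\mu\mathbf 1\{l=0\}-D\sqrt{A\epsilon}.$$
Summing the squares over these $p+1$ distinct edges gives
$$G(v)\ge(1+8^{-1/2})^2+\frac p8-o(1).$$
Finally, $p>\log_2(A-1)-1$ and $(1+8^{-1/2})^2-\frac18=1+2^{-1/2}>1.7$. This completes the proof. ∎
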